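# Hardness of Optimal Model Order Reduction for Finite Length Segments in Every Polynomially Conditioned Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is there a norm on sequences of length $n$ in which the best approximation by a unit sample response of order $m$ can be found in polynomial time? Assuming the non-uniform exponential time hypothesis, and with $m$ part of the input, the answer is shown to be negative for every family of norms within a polynomial factor of the Euclidean norm. This holds with or without a stability constraint, and already for relative accuracy $n^{-\gamma}$, for any fixed $\gamma>0$. No symmetry, smoothness or computability of the norm is required. The hard instances have $m$ close to $n/2$.

**Key Words:** optimal model reduction, computational complexity, rational approximation, normed spaces.

## 1 Introduction

This section describes the question, the related results, and the scope of the answer.

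### Choosing the norm

Given samples $h=\{h_t\}_{t=1}^n$, one wants a transfer function

$$\hat H(z)=\frac{p(z)}{q(z)}=\sum_{t\ge1}\hat h_tz^{-t}$$

of order at most $m$ which minimizes $\|h-\hat h_{1:n}\|$. For infinite sequences, the right norm makes this easy: the Hankel norm optimum is obtained by linear algebra [2, 3]. Megretski found that the maximal real part norm of the frequency response is tractable as well [4].

For finite segments, Megretski remarked in [1] that no norm with a polynomial time algorithm was known to him. He then solved a relaxed problem, in which the approximation contains an additional anti-stable term whose poles mirror those of $\hat H$. This left open whether a better choice of norm would make the relaxation unnecessary.

### Known hardness results

The negative results in the literature concern specific norms. The closest is that of Ghane and Hassibi [5], who prove that H-Infinity reduction of a scalar rational transfer function is NP-hard. Weighted low rank approximation of unstructured matrices is also NP-hard [6]. For the nearest low rank Hankel matrix in the Frobenius norm, [7] lists polynomial time computation as open outside a few special cases.

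Such results cannot settle the question in [1]. Indeed, the Hankel norm is tractable although its close relative, the H-Infinity norm, is not.

### Hardness in all polynomially conditioned norms

Theorem 1 below gives a conditional negative answer for all norms within a factor $n^{O(1)}$ of the Euclidean norm. These include:

- the $l^p$ norms, and all normalized norms invariant under permutations and sign changes;
- the maximum modulus of the discrete Fourier transform, which is the norm used in [1];
- all Schatten norms of a finite Hankel matrix formed from $h$;
- the least Hankel norm of an infinite extension of $h$.

In particular, the tractability of Hankel model reduction is lost in each of these finite length versions. The difficulty does not come from the stability constraint.

The result has limits. It assumes the non-uniform exponential time hypothesis, and does not cover norms of superpolynomial distortion. Its instances have $m/n\to1/2$, so it does not address algorithms restricted to $m\ll n$. It does not exclude constant factor approximation or quasi-polynomial running time.

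### Outline of the argument

Adding a very large multiple of $1/q$ to the data uses up $\deg q$ poles, and makes all perturbations with denominator $q^2$ free. What remains is a rational fitting problem at finitely many points, measured in a quotient norm determined by $q$. This passage to samples of a rational function extends Theorem 2 of [1].

The main step is to show that, for any admissible norm, a stable $q$ can be chosen so that the quotient norm depends, almost exactly, only on the moduli of the fitting errors. It then lies between a weighted average and a maximum. A fitting problem which is hard for these two criteria simultaneously completes the proof.

Dvoretzky type embeddings have been used before to transfer hardness between norms [8, 9]. Here the subspace cannot be chosen freely, since it must consist of the multiples of the square of a Schur polynomial. The construction adapts the Dvoretzky–Rogers selection [10], the Alon–Milman dichotomy [11], and Lozanovskii's factorization [12].

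## 2 Main Results

The hardness theorem is stated first. It is derived from three auxiliary theorems, which are then proved in turn.

### The basic problem

A *model of order at most $m$* is a real strictly proper transfer function $p/q$ with $\deg q\le m$. It is *stable* if $q$ is a Schur polynomial. Write $\hat h\in\mathbf R^n$ for the first $n$ coefficients of its expansion at infinity.

Let $|\cdot|$ be the Euclidean norm. For each $n\ge2$, let a norm $\|\cdot\|$ on $\mathbf R^n$ be given, such that

$$n^{-C}|h|\le\|h\|\le n^{C}|h|\qquad(h\in\mathbf R^n)\tag{1}$$

for a fixed integer $C\ge1$. Let $E_m(h)$ be the infimum of $\|h-\hat h\|$ over models of order at most $m$. Let $E^s_m(h)\ge E_m(h)$ be the infimum over the stable ones.

The *non-uniform exponential time hypothesis* asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided by Boolean circuits of size $O(2^{cv})$.

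**Theorem 1** *Assume the non-uniform exponential time hypothesis. Fix norms satisfying (1), and $\gamma>0$. For inputs $h\in\mathbf Q^n$, written in binary, and $m<n/2$, neither of the following can be done by polynomial size circuits, or, in particular, by a polynomial time algorithm:*

*(a) distinguishing the case $E_m^s(h)\le1$ from the case $E_m(h)\ge1+n^{-\gamma}$;*

*(b) given that $E_m^s(h)\le1$, finding a model of order at most $m$, stable or not, with $\|h-\hat h\|\le1+n^{-\gamma}$.*

### Reduction from satisfiability

Fix an integer $k\ge2$. A clause with literals $l_1,l_2,l_3$ can be written as $l_1+l_2+l_3+y_1+y_2=3$, with two new 0/1 variables. Let $s$ be the total number of variables.

Split these equations, at most $s/2$ of them, into $k$ nearly equal groups. Add up each group with multipliers $1,6,6^2,\dots$. The two sides of an equation differ by at most 3, so no information is lost. In terms of signs, the result is a system

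$$A\sigma=u,\qquad\sigma\in\{-1,1\}^s,\tag{2}$$

of $k$ equations. For large $s$, its integer coefficients are bounded by $M=2^{\lceil2s/k\rceil}$.

The sparsification lemma [13] converts a 3-CNF formula, for any $c>0$ and in time $2^{cv}v^{O(1)}$, into a disjunction of at most $2^{cv}$ formulas with $O_c(v)$ clauses each. Hence it suffices to show that circuits as in Theorem 1 would solve (2) in size $M^{c'}$, with $c'$ independent of $k$.

From now on $k,C,\gamma$ are fixed and $s$ is sufficiently large. Constants in $O(\cdot)$ may depend on the fixed parameters. The notation $\tilde O(\cdot)$ also allows a factor $s^{O(1)}$, which is $M^{o(1)}$. Put

$$\varepsilon=M^{-12},\qquad\kappa=M^{-250},\qquad\tau=\kappa^{40},\qquad\mu=2s(k+1).$$

Given a line in the complex $w$-plane at distance at least $1/\tau$ from the origin, let $w^\#$ be the reflection of $w$ in it. Let $\mathcal R$ be the set of strictly proper rational functions $r$ with at most $2\mu$ poles, all simple, such that $r(w^\#)=\overline{r(w)}$.

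A fitting problem consists of *sites* $\Delta_c=\{|w-a_c|\le\tau\}$, weights $\omega_c$, and data $d_c\in\mathbf C$, for $c=1,\dots,K$. The errors of $r$ are

$$e_c(w)=\omega_c(d_c-r(w)).$$

Call $r$ *flat* if each $e_c$ varies by at most $\kappa^2$ on $\Delta_c$.

**Theorem 2** *There are $K=O(s^2)$, $K>2\mu$, real centers $|a_c|\le k+1$ at mutual distances at least $3\tau$, weights $\omega_c\in[\tau,1/\tau]$, and probabilities $\lambda_c\ge\varepsilon/K$, all depending only on $s,k$. There are data $|d_c|\le1/\tau$, computable from $(A,u)$ in time polynomial in $s$ and the number of digits required. For every line as above, they have the following properties.*

*(a) If (2) is solvable, some flat $r\in\mathcal R$ has $|e_c(a_c)|\le1+\varepsilon/10$ for all $c$. Its poles are $\mu$ points with $|w|\le2$, $\operatorname{Im}w\ge\kappa^{11}$, and their reflections.*

*(b) If $r\in\mathcal R$ and each $\Delta_c$ contains a point where $|e_c|\le1/\kappa$, then $r$ is flat. If also $\sum_c\lambda_c|e_c(a_c)|<1+\varepsilon$, then (2) is solvable.*

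Let $\mathcal P_n$ be the space of real polynomials of degree less than $n$. Identify $h\in\mathbf R^n$ with the functional $h(z^{t-1})=h_t$ on $\mathcal P_n$, extended linearly to complex polynomials. Then $h$ is an initial segment of a model with denominator $q$ exactly when it vanishes on $q\mathcal P_{n-\deg q}$.

For a finite set $X$ of *nodes* on the open upper half of the unit circle, write

$$\Pi(z)=\prod_{x\in X}(z-x)(z-\bar x),\qquad\Pi_x(z)=\frac{\Pi(z)}{z-x}.$$

**Theorem 3** *There is an absolute constant $\alpha_0$ such that, for each fixed integer $\alpha\ge\alpha_0$ and $n=2M^\alpha$, the following exist independently of $(A,u)$:*

- *a change of variable $z=z_0(1+\mathrm i\delta'w)$, with $|z_0|=1$, $\operatorname{Im}z_0\ge1/2$, and $1/n\le\kappa^{12}\delta'\le\kappa^{12}\tau^4$;*
- *a set $X$ of at most $M^{105}$ nodes, at distances at least $1/n$ from each other and from their conjugates, such that each $x\in X$ lies in a site $\Delta_{c(x)}$ in the variable $w$, and every site contains a node;*
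- *a real Schur polynomial $q$ of degree $n/2-|X|$, with $e^{-n}\le|q(z)|\le e^n$ for $|z|=1$.*

*They can be chosen so that the norm*

$$\nu(e)=\min\{\|y\|:\ y\in\mathbf R^n,\ \ \omega_{c(x)}\,y(q^2\Pi_x)=e_x\ \text{ for all }x\in X\}$$

*on the real vector space $\mathbf C^X$ satisfies*

$$M^{-226}\max|e_x|\le\nu(e)\le M^{226}\max|e_x|,\tag{3}$$

*and, whenever $e_x=e_{c(x)}$ depends only on the site,*

$$(1-\varepsilon/10)\sum_c\lambda_c|e_c|\le\nu(e)\le(1+\varepsilon/10)\max_c|e_c|.\tag{4}$$

Take the real $z$-axis as the line of reflection, so that $\mathcal R$ consists of real rational functions of $z$. Write $\omega_x=\omega_{c(x)}$, and let $e(r)\in\mathbf C^X$ be the vector of errors of $r$ at the nodes.

**Theorem 4** *In the setting of Theorem 3, let $m=\deg q+2\mu<n/2$. There is $h\in\mathbf R^n$ with the two properties below. It is a real affine function of the data $d$, with coefficients independent of $(A,u)$ and bounded by $2^{n^{c_0}}$ for an absolute constant $c_0$.*

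*(a) If $r$ is as in Theorem 2(a), then $E_m^s(h)\le\nu(e(r))+2^{-n}$.*

*(b) For every model of order at most $m$ with $|h-\hat h|\le3n^C$, there is $r\in\mathcal R$ such that each coordinate of $e(r)$ is within $2^{-n}$ of*

$$\hat e_x=\omega_x\,(h-\hat h)(q^2\Pi_x).$$

### Proof of Theorem 1

Take $\alpha\ge\max(\alpha_0,13/\gamma)$, so that $n^{-\gamma}\le\varepsilon/10$. If (2) is solvable, then Theorem 2(a), flatness, (3), (4) and Theorem 4(a) give

$$E_m^s(h)\le1+\varepsilon/4.$$

Pick a node $x_c$ in each site, and consider the following test of a model of order at most $m$:

$$|h-\hat h|\le2n^C,\qquad\max_x|\hat e_x|\le\frac1{2\kappa},\qquad\sum_c\lambda_c|\hat e_{x_c}|\le1+\frac{2\varepsilon}3.\tag{5}$$

Suppose a model passes this test, even with each bound increased by $\varepsilon/10$. Theorems 4(b) and 2(b) then show that (2) is solvable.

Conversely, every model with $\|h-\hat h\|\le1+\varepsilon/2$ passes. Indeed, $\nu(\hat e)\le\|h-\hat h\|$, so (1) and (3) give the first two inequalities. The function $r$ from Theorem 4(b) is therefore flat. Hence $\hat e$ is within $2\kappa^2$, in each coordinate, of the vector $(\hat e_{x_{c(x)}})$. Now (3) and (4) give the third inequality.

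In particular, $E_m(h)\ge1+\varepsilon/2$ when (2) is unsolvable.

The coefficients of the map $d\mapsto h$ and of the test depend only on $s$, the fixed parameters, and the norm. They can be built into a circuit with polynomially many digits. This circuit computes a rational approximation of $h/(1+\varepsilon/3)$, with error at most $2^{-n}$ in the given norm.

On this input, a circuit for task (a) decides (2). A circuit for task (b), followed by rescaling and the test (5), decides it too. The total size is polynomial in $n=2M^\alpha$, with an exponent independent of $k$. This contradicts the hypothesis. ∎

### Proof of Theorem 2

**Step 1: a test for signs.** Put $\delta_1=s^{-3k-7}$ and $v_{jl}=j/s+l\delta_1$, for $1\le j\le s$, $0\le l\le k$. Let

$$\Omega(w)=\prod_{y=2}^{k+1}(w-y),\qquad\Omega_j(w)=\prod_{l=0}^k(w-v_{jl}).$$

Let $P_j$ be the polynomial of degree less than $k$ with $P_j(y)=A_{y-1,j}\Omega_j(y)$ for $y=2,\dots,k+1$. For signs $\sigma_{jl}$, define

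$$f_\sigma(w)=\sum_{j,l}\frac{\sigma_{jl}\beta_{jl}}{w-v_{jl}},\qquad\beta_{jl}=\frac{\Omega(v_{jl})}{\Omega_j'(v_{jl})}\exp\left(\mathrm iM^{-4}\frac{P_j(v_{jl})}{\Omega(v_{jl})}\right).$$

The moduli $|\beta_{jl}|$ do not depend on $(A,u)$, and $1\le|\beta_{jl}|=O(\delta_1^{-k})$. The arguments of the exponentials are $O(M^{-3})$. Expanding them and using partial fractions gives

$$\sum_l\frac{\beta_{jl}}{y-v_{jl}}=\mathrm iM^{-4}A_{y-1,j}+\tilde O(M^{-6}),\qquad y=2,\dots,k+1.\tag{6}$$

Assign to these $k$ *test points* the targets $f_y=\mathrm iM^{-4}u_{y-1}$ and the tolerances $\rho_y=M^{-5}$.

Add $s$ more test points $y=j/s-s^3\delta_1$, with

$$f_y=0,\qquad\rho_y=4|\Omega(j/s)|\,\delta_1^{-k-1}s^{-3k-3}.$$

At such a point,

$$|f_\sigma(y)|=\frac{|\Omega(j/s)|}{k!\,\delta_1^{k+1}}\Big(|g(s^3)|+O(s^2\delta_1)\Big),\qquad g(t)=\sum_{l=0}^k\frac{\sigma_{jl}(-1)^l\binom kl}{t+l}.$$

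If $\sigma_{jl}$ is independent of $l$, then $|g(t)|=k!/(t(t+1)\cdots(t+k))$.

Otherwise, one of the integers $\sum_l\sigma_{jl}(-1)^l\binom kl l^i$, $0\le i<k$, is nonzero. This is because the kernel of the matrix $(l^i)$ is spanned by the vector $((-1)^l\binom kl)$. Expanding $g$ at infinity then gives $|g(s^3)|\ge s^{-3k}/2$.

Together with (6), this proves two statements.

**(S1)** If $\sigma_{jl}=\sigma_j$ for a solution of (2), then $|f_\sigma(y)-f_y|\le\rho_y/2$ at all test points.

**(S2)** If $|f_\sigma(y)-f_y|\le s^{5/2}\rho_y$ at all test points, then $\sigma_{jl}$ is independent of $l$ and solves (2).

**Step 2: the sites.** For each $(j,l)$, write $v=v_{jl}$, $\beta=\beta_{jl}$, and introduce two *cells*. The "+" cell has center $b=v+\kappa$ and amplitude $B=-\beta$. The "−" cell has $b=v-\kappa$ and $B=\beta$. There are $\mu$ cells in total.

The sites are listed below. The first four rows are repeated for each cell.

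| site | center $a_c$ | data $d_c$ | $1/\omega_c$ |
|---|---|---|---|
| pin | $b$ | $B$ | $\lvert B\rvert\kappa^4$ |
| near | $b+\kappa^{12}$ | $B$ | $\lvert B\rvert\kappa^2$ |
| far | $b+\kappa^{8}$ | $0$ | $\lvert B\rvert\kappa^2$ |
| guards | $b+i\kappa^2$, $i=\pm1,\dots,\pm\mu$ | $0$ | $M\kappa^8$ |
| midpoint, for each $(j,l)$ | $v$ | $-\mathrm i\sqrt3\,\beta\kappa^9$ | $\lvert\beta\rvert\kappa^9M^{-6}$ |
| test, for each $y$ | $y$ | $\kappa^{10}f_y$ | $\kappa^{10}\rho_y$ |

Each near or far site has $\lambda_c=(1-\varepsilon)/(2\mu)$. The remaining sites share the probability $\varepsilon$ equally.

**Step 3: functions with one pole per cell.** In a cell, use the coordinate $\xi=\kappa^{-10}(w-b)$. The pin, near and far sites are centered at $\xi=0,\kappa^2,\kappa^{-2}$.

Suppose $r\in\mathcal R$ is the sum of one term

$$\frac{B\zeta'}{\zeta-\xi},\qquad\frac\kappa5\le|\zeta|\le\frac4\kappa,\qquad\zeta'=\zeta(1+O(\kappa^3)),\tag{7}$$

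for each cell, and of the reflected terms.

Its residues in the variable $w$ are $\tilde O(\kappa^9)$. Its poles are at distance at least $\kappa^{11}/6$ from all sites, and all weights are at most $\kappa^{-11}$. Thus each $e_c$ varies by $\tilde O(\kappa^{16})$ on its site, and $r$ is flat.

At the pin, near and far sites of a cell, the other terms of $r$ contribute $\tilde O(\kappa^8)$. Substitution shows that the errors at the near and far centers have moduli

$$|\zeta|^{-1}(1+O(\kappa))+O(\kappa)\quad\text{and}\quad|\zeta|(1+O(\kappa))+O(\kappa).\tag{8}$$

Write $\zeta_\pm$ for the parameters of the two cells at $v$. If all the $\zeta$ are $O(1)$, then at midpoints and test points

$$r(v)=-\beta\kappa^9\big(\zeta_++\zeta_-+\tilde O(\kappa)\big),\qquad r(y)=\kappa^{10}\Big(\sum_{j,l}\frac{\beta(\zeta_+-\zeta_-)}{y-v}+\tilde O(\kappa)\Big).\tag{9}$$

**Step 4: proof of (a).** Given a solution of (2), take

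$$\zeta'_\pm=\zeta_\pm=(\pm\sigma_j+\mathrm i\sqrt3)/2.$$

These numbers have modulus 1, so the near and far errors are $1+O(\kappa)$ in modulus. The pin errors are $\tilde O(\kappa^4)$. At the guards, $r=\tilde O(\kappa^8)$. By (9) and (S1), the midpoint and test errors are less than 1. The poles $b+\kappa^{10}\zeta$ lie in the required region.

**Step 5: proof of (b).** In each site choose a point where $|e_c|\le1/\kappa$.

First, each cell has a pole of $r$ within distance $M\kappa^2$ of $b$. Suppose not, and write $r=P/Q$ in lowest terms, so that $\deg P<2\mu$. Then $|Q|$ varies by a factor at most 2 on the disc $|w-b|\le(\mu+1)\kappa^2$.

Interpolate $P$ from the $2\mu$ chosen guard points to the chosen pin point. At the exact centers, the Lagrange coefficients have moduli $\binom{2\mu}{\mu+i}/\binom{2\mu}{\mu}\le1$. Displacements by $\tau$ leave them below 2. Since $|r|\le M\kappa^7$ at the guards, we get $|r|\le8\mu M\kappa^7$ at the pin. This contradicts $|r-B|\le|B|\kappa^3$.

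The $\mu$ discs of radius $M\kappa^2$ and their reflections are disjoint. Therefore each contains exactly one pole, and there are no others.

Let $\rho$ be the largest modulus of a residue. Evaluating $r$ at a guard next to a cell which attains it gives

$$\frac{\rho}{2M\kappa^2}\le M\kappa^7+\frac{2\mu\rho}{\kappa},$$

so $\rho\le4M^2\kappa^9$. At the pin, near and far sites of a cell, the other poles thus contribute at most $\kappa^7$.

Write the cell's own term as $B\zeta'/(\zeta-\xi)$. The three chosen points $\xi_0,\xi_1,\xi_2$ are within $\kappa^{30}$ of $0,\kappa^2,\kappa^{-2}$, and

$$\Big|\frac{\zeta'}{\zeta-\xi_0}-1\Big|\le2\kappa^3,\qquad\Big|\frac{\zeta'}{\zeta-\xi_1}-1\Big|\le2\kappa,\qquad\Big|\frac{\zeta'}{\zeta-\xi_2}\Big|\le2\kappa.$$

It follows that $|\xi_1-\xi_0|\le3\kappa|\zeta-\xi_1|$ and $|\zeta-\xi_0|\le3\kappa|\zeta-\xi_2|$. Hence (7) holds, and $r$ is flat.

Now suppose $\sum\lambda_c|e_c(a_c)|<1+\varepsilon$. By (8) and $|\zeta|+|\zeta|^{-1}\ge2$, the near and far sites contribute at least $(1-\varepsilon)(1-O(\kappa))$. So every other error is at most $3K$.

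The same inequalities give $|\zeta|+|\zeta|^{-1}-2=\tilde O(\varepsilon)$ in each cell. Using (9) at the midpoints, we obtain

$$|\zeta_\pm|=1+\tilde O(M^{-6}),\qquad\zeta_++\zeta_-=\mathrm i\sqrt3+\tilde O(M^{-6}).$$

Taking the sum and difference of $|\zeta_+|^2$ and $|\zeta_-|^2$ shows that $\zeta_+-\zeta_-=\sigma_{jl}+\tilde O(M^{-6})$ for some signs $\sigma_{jl}$. By (9),

$$|f_\sigma(y)-f_y|\le(3K+1)\rho_y$$

at every test point. Since $K=O(s^2)$, (S2) applies. ∎

### Proof of Theorem 3

Set

$$D=M^{104},\quad J=(K^2D)^5,\quad\delta=\tau^4,\quad\varrho=\delta^5,$$

$$R=\lceil10M^2J/\varrho\rceil,\quad\Gamma=M^2KDR,\quad W=M^3\Gamma.$$

Since $K\le M$, these numbers and their reciprocals are at most $M^{\alpha_1}$ for an absolute integer $\alpha_1$. Take $\alpha_0=3\alpha_1$. Next choose constant integers $L$, and then $N$, such that

$$(2/M)^L\le n^{-3C-10},\qquad(2/M)^N\le n^{-3C-10-2L}.$$

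It is convenient to reverse the order of coefficients. In this proof, $\|G\|$ for $G\in\mathcal P_n$ is the dual norm of $z^{n-1}G(1/z)$. For complex $G$, put $\|G\|=\max_\theta\|\operatorname{Re}(e^{\mathrm i\theta}G)\|$, with real parts taken coefficientwise. By (1),

$$n^{-C-1}\max_{|z|=1}|G|\le\|G\|\le n^C\max_{|z|=1}|G|.\tag{10}$$

For a family of polynomials $U=(U_x)$, write

$$\nu_U(e)=\max\Big\{\operatorname{Re}\sum b_xe_x:\ \Big\|\operatorname{Re}\sum b_xU_x\Big\|\le1\Big\}.$$

We will take $q(z)=z^{n/2-|X|}\tilde q(1/z)$, with $\tilde q$ free of zeros in the closed unit disc. The reversal of $\omega_xq^2\Pi_x$ is

$$V_x=\omega_x\,\frac{\tilde q^2\,\Pi}{1-xz},$$

and $\nu=\nu_V$ by duality. Steps 1 and 2 construct a family $U$ for which $\nu_U$ has the required properties. Step 3 constructs $\tilde q$ so that $V$ is close to $U$.

**Step 1: narrow band polynomials.** For each $R$-th root of unity $t$, define its *pass band* by $|z|=1$, $|z-t|\le1/(MR)$. Put

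$$\Phi(z)=\Big(\frac{2+z^R}3\Big)^{2W},\qquad\ell_t(z)=\frac1R\sum_{j<R}(z/t)^j.$$

On the unit circle, $|\ell_t|\le1$ and $|\Phi|=(1-\frac29|z^R-1|^2)^W\le1$. Outside all pass bands, $|\Phi|\le e^{-M\Gamma/12}$. On the pass band of any root other than $t$, $|\ell_t|\le1/M$.

Introduce the *locations*

$$o=\exp\big(-\mathrm i(\pi/2+\delta a_c+\delta^2a_{c'}+\delta^3l/D)\big),\qquad1\le c,c'\le K,\quad1\le l\le D.$$

The $D$ locations with given $(c,c')$ form a *group*. For each $o$, choose two disjoint sets of $MJ$ roots of unity within distance $\varrho/M$ of $o$.

Fix one such set $Z$, and let $\Theta=(z-o)/\varrho$. Then $|\Theta|\le2/M$ on the pass bands of $Z$, and $|\Theta|\le n$ on the circle. For $\beta\in\mathbf C^Z$, put

$$f_\beta=\Phi\sum_{t\in Z}\beta_t\ell_t^N.$$

The preceding bounds imply the following localization property.

**(P0)** Suppose $|\beta_t|\le n^{C+2}$, and $\chi$ is a polynomial in $\Theta$ of degree at most $2L$ with coefficients $O(1)$. Up to an error $O(n^{-2C-7})$, the polynomial $\chi f_\beta$ equals $\chi\Phi\beta_t\ell_t^N$ on the pass band of each $t\in Z$, and vanishes elsewhere on the circle.

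Consider the norm

$$[\beta]=\max_{0\le j<L}\|(1+\Theta)^jf_\beta\|.$$

By (10), (P0) and $f_\beta(t)=\beta_t$, it lies between $n^{-C-2}|\beta|$ and $n^{C+1}|\beta|$.

Choose an orthonormal basis of $\mathbf C^Z$ by successively maximizing $[\cdot]$ on the unit sphere of the orthogonal complement of the earlier vectors. There are $MJ$ successive maxima, and their total ratio is at most $n^{2C+3}$. So some $J$ consecutive maxima differ by a factor at most 2.

Rescale each of these $J$ vectors to have $[\beta]=1$. Let $P=(1+\Theta)^jf_\beta$, with $j$ attaining the maximum. After multiplying $\beta$ by a phase, we have

$$\|P\|=\|\operatorname{Re}P\|=1,\qquad|\beta_t|\le n^{C+2}.$$

The resulting list of $J$ polynomials has two further properties.

**(P1)** $\sum_P|y(P)|^2\le4L$ for every real functional $y$ of norm at most 1.

Indeed, for fixed $j$, the functional $\beta\mapsto y((1+\Theta)^jf_\beta)$ has Euclidean norm at most the first of the $J$ maxima on the span of the selected vectors. Apply Bessel's inequality, rescale, and sum over $j<L$.

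**(P2)** $\|\psi P\|=O(1)$ whenever $\psi=\sum_{l<L}\psi_l\Theta^l$ with $|\psi_l|\le1$.

Indeed, $\|\Theta^lf_\beta\|\le2^l$ for $l<L$, by expanding $((1+\Theta)-1)^l$. For $L\le l\le2L$, the same norm is less than 1, by (P0), (10) and the choice of $L$.

**Step 2: removing the dependence on phases.** At each location, choose $P'_o,P''_o$ uniformly from its two lists, and $\xi_o$ uniformly from the unit circle. All choices are independent. Put

$$\varphi_o=\xi_o(P_o'+\mathrm iP_o''),\qquad\text{so that }\|\varphi_o\|\le2.$$

For every listed $P$, fix a functional $y_P$ of norm 1 with $y_P(\operatorname{Re}P)=1$. Since $|y_P(P)|\le1$, we have $y_P(P)=1$.

Let $I=K^2D$ be the number of locations. By (P1), Markov's inequality and a union bound, with probability at least $1-1600L/I$ all distinct chosen $P,P'$ satisfy $|y_P(P')|\le1/(10I)$. On this event,

$$\Big\|\operatorname{Re}\sum_ob_o\varphi_o\Big\|\ge\tfrac12\max_o|b_o|\tag{11}$$

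for all coefficients and all phases $\xi_o$. To see this, apply the two functionals of a location with largest $|b_o|$. They return $\operatorname{Re}(b_o\xi_o)$ and $-\operatorname{Im}(b_o\xi_o)$, with errors at most $|b_o|/5$.

Call a norm on $\mathbf C^K$ *absolute* if it depends only on the moduli of the coordinates. Such a norm is monotone in these moduli, and its dual is absolute.

We use two concentration inequalities. Let $S$ be a countable supremum of sums of independent centered variables. Suppose each variable is bounded by $a$, and each sum has variance at most $v$. Then [14]

$$\Pr(|S-\mathbf ES|\ge t)\le2\exp\Big(-\frac{t^2}{2v+4a\mathbf ES+3at}\Big).\tag{12}$$

If instead $S$ is a function of independent variables, and changing the $i$-th changes it by at most $a_i$, the corresponding bound is $2\exp(-2t^2/\sum a_i^2)$ [15].

Both will be applied with $t=\varepsilon/200$, on a $t$-net of the unit sphere of a norm on $\mathbf C^K$. Such a net can have at most $(3/t)^{2K}=e^{\tilde O(1)}$ points. A second norm which is within $t$ of 1 on the net is within a factor $1\pm4t$ of the first everywhere.

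Call a group $G$ *large* if

$$\mathbf E\Big\|\operatorname{Re}\sum_{o\in G}\varphi_o\Big\|\ge D^{1/4}.$$

*Case 1: for every $c$, some group $G_c$ with first index $c$ is large.* Take $z_0=\mathrm i$ and $\delta'=\delta$. For each $c$, take as a node $x$ the conjugate of one location in $G_c$. Put $c(x)=c$ and $O_x=G_c$.

For $b\in\mathbf C^K$, let

$$S(b)=\Big\|\operatorname{Re}\sum_cb_c\sum_{o\in G_c}\varphi_o\Big\|.$$

The norm $\mathbf ES(b)$ is absolute. If it equals 1, then $|b_c|\le D^{-1/4}$. Thus (12) applies with $a=2D^{-1/4}$. By (P1), we can take $v=D^{-1/4}$.

The failure probability at a net point is at most $2\exp(-t^2D^{1/4}/16)$, and $t^2D^{1/4}=M^2/200^2$. Hence some outcome satisfies (11) and has $S$ within a factor $1\pm4t$ of $\mathbf ES$ everywhere. Fix this outcome, and let $\nu_0$ be the norm dual to $\mathbf ES$.

*Case 2: for some $c_*$, none of the groups $G_c$ with indices $(c_*,c)$ is large.* Take $z_0=\mathrm ie^{\mathrm i\delta a_{c_*}}$ and $\delta'=\delta^2$. The nodes are the conjugates of all locations in these groups. Put $c(x)=c$ for $\bar x\in G_c$, and $O_x=\{\bar x\}$.

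By Markov's inequality, we can fix the polynomials $P'_o,P''_o$ so that (11) holds and

$$\mathbf E_\xi\Big\|\operatorname{Re}\sum_{o\in G_c}\varphi_o\Big\|\le4KD^{1/4}\qquad\text{for all }c.$$

For $e\in\mathbf C^K$, let $S(e)=\nu_\varphi((e_{c(x)}))$, where $\varphi=(\varphi_{\bar x})$. The norm $\nu_0=\mathbf E_\xi S$ is absolute. Testing against the indicator of $G_c$, and using Jensen's inequality and monotonicity, gives

$$\nu_0(e)\ge|e_c|D^{3/4}/(4K).$$

By (11), $\nu_\varphi$ is at most twice the sum of the moduli of the coordinates. Changing a phase is equivalent to rotating one coordinate. So, when $\nu_0(e)=1$, it changes $S(e)$ by at most $16KD^{-3/4}$.

The failure probability at a net point is now at most $2\exp(-t^2D^{1/2}/(128K^3))$. Fix phases for which $S$ is within a factor $1\pm4t$ of $\nu_0$ everywhere.

*Both cases.* In the variable $w$, each node is $a_{c(x)}+O(\delta)$, so it lies in its site. On vectors constant on sites, the norm associated with the family $(\sum_{o\in O_x}\varphi_o)_x$ is within a factor $1\pm\varepsilon/40$ of the absolute norm $\nu_0$. The values of $\nu_0$ on coordinate vectors lie in $[1/(2D),2D]$.

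Let $\eta>0$ maximize $\prod\eta_c^{\lambda_c}$ subject to $\nu_0(\eta)\le1$. The first order condition and monotonicity give

$$\sum_c\lambda_c|e_c|\le\nu_0((\eta_ce_c))\le\max_c|e_c|.$$

Applying this to coordinate vectors shows that $M^{-120}\le\eta_c\le M^{120}$. Write $\eta_x=\eta_{c(x)}$, and set

$$U_x=\eta_x^{-1}\sum_{o\in O_x}\varphi_o.$$

Then $\nu_U$ satisfies (4) with $\varepsilon/40$ in place of $\varepsilon/10$. By (11) and $\|\varphi_o\|\le2$, it satisfies (3) with exponent 225.

Moreover, (11) shows that changing each $U_x$ by at most $\kappa$ changes $\|\operatorname{Re}\sum b_xU_x\|$ by a relative amount at most $2KDM^{120}\kappa\le M^{-25}$. It remains to arrange

$$\|V_x-U_x\|\le\kappa\qquad(x\in X).\tag{13}$$

**Step 3: the polynomial $q$.** Each $\varphi_o$ is a sum of terms $\Phi\beta_t(1+\Theta)^{j_t}\ell_t^N$, over the roots $t$ assigned to $o$. For such a root, with $o\in O_x$, define

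$$F_t(z)=\beta_t'\,(1+\Theta)^{j_t}\,\ell_t(z)^N\,\frac{1-xz}{\omega_x\eta_x\Pi(z)}.$$

Here $\beta_t'=\beta_t$ if $|\beta_t|\ge n^{-3C-10}$, and $\beta_t'=n^{-3C-10}$ otherwise. At the conjugate roots, put $F_{\bar t}(z)=\overline{F_t(\bar z)}$. At all remaining roots, put $F_t=4^{-|X|}n^{-3C-10}$.

On the disc $|z-t|\le1/(2R)$, we have $|\ell_t-1|\le2/3$. When $t$ is assigned to $o\in O_x$, the zero $\bar x$ of $\Pi$ cancels, and its other zeros are at distance at least $1/n$ from this disc.

Hence every $F_t$ has an analytic logarithm on its disc, bounded by $O(|X|\log n)\le MKD$. Choose these logarithms symmetrically under conjugation.

Let $T_t$ be the Taylor polynomial at $t$, of degree less than $N$, of $\ell_t^{-N}\log F_t$. Then

$$g=\sum_t\ell_t^NT_t$$

is a real polynomial of degree less than $NR$. It agrees with $\log F_t$ to order $N$ at every $t$.

For $|z|\le1+1/R$, both $|\ell_t|$ and $R|z-t||\ell_t|=|z^R-1|$ are $O(1)$. Cauchy's estimates for $T_t$ therefore give $|g|=O(RMKD)\le\Gamma$ there. By the Schwarz lemma, on the pass band of $t$,

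$$|g-\log F_t|\le2\Gamma(2/M)^N.$$

Define

$$\tilde q=\Big(\frac{2+z^R}3\Big)^W\sum_{j<10\Gamma}\frac{(g/2)^j}{j!}.$$

On the closed unit disc, the sum equals $e^{g/2}(1+O(e^{-\Gamma}))$. Thus $\tilde q$ has no zeros there, and $e^{-n}\le|\tilde q|\le e^n$. Its degree is at most $RW+10\Gamma NR\le n/4$. So $q$ has the stated properties.

To prove (13), fix $x$. For $o\in O_{x'}$, $x'\ne x$, put

$$\psi_o(z)=\frac{\omega_x}{\omega_{x'}}\cdot\frac{1-x'z}{1-xz}.$$

On $|z-o|\le\varrho$, the second fraction is at most $2\delta^3/(\delta\tau)$ in Case 1, and at most $2D\varrho/\delta^3$ in Case 2. Since $\omega_x/\omega_{x'}\le\tau^{-2}$, we have $|\psi_o|\le\delta$.

For the conjugate locations $\bar o$, now including $x'=x$, define $\psi_{\bar o}$ with $\bar x'$ in place of $x'$ in the numerator. Put $\varphi_{\bar o}=\overline{\varphi_o}$, with coefficients conjugated. The bound $|\psi_{\bar o}|\le\delta$ holds on the corresponding disc, since the denominator has modulus at least 1.

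Let $\tilde\psi_o$ be the Taylor polynomial of degree less than $L$ of $\psi_o$ at $o$. Sum over all these locations and conjugate locations to form

$$G=\sum\eta_{x'}^{-1}\tilde\psi_o\varphi_o.$$

By Cauchy's estimates and (P2),

$$\|G\|=O(KDM^{120}\delta)\le\kappa/2.$$

We claim that $|V_x-U_x-G|\le n^{-2C-4}$ on the unit circle. There are three regions to check.

- *Outside the pass bands.* Here $|V_x|\le2\tau^{-1}4^{|X|}e^{\Gamma-M\Gamma/12}\le e^{-M}$, and (P0) bounds $U_x+G$.
- *On a pass band belonging to none of the selected locations or their conjugates.* The choice of the constant $F_t$ gives $|V_x|\le n^{-3C-8}$, and (P0) again bounds $U_x+G$.
- *On a pass band belonging to $o\in O_{x'}$.* Up to a relative error $O(n^{-3C-9})$,
  $$V_x=\eta_{x'}^{-1}\psi_o\,\Phi\beta_t'(1+\Theta)^{j_t}\ell_t^N,$$
  with $\psi_o=1$ when $x'=x$. This expression is at most $n^{C+3}$. Replacing $\beta'_t$ by $\beta_t$, and $\psi_o$ by $\tilde\psi_o$, costs $O(n^{-2C-7})$. By (P0), the result differs from $U_x+G$ by $O(n^{-2C-6})$. Conjugate pass bands are treated identically.

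The claim and (10) give (13). ∎

### Proof of Theorem 4

Write $k_0=\deg q$ and $n'=2|X|$, so that $n=2k_0+n'$ and $m=k_0+2\mu$. Call a quantity *moderate* if it is bounded by $2^{n^c}$ for an absolute constant $c$.

The coefficients of $q$ are at most $e^n$. Its leading coefficient is at least $e^{-n}$ in modulus, by Jensen's formula. Thus division with remainder by $q$ has moderate norm. So does interpolation at the nodes and their conjugates.

Let $h^0$ be the initial segment of $1/q$. Using $\mathcal P_n=\mathcal P_{2k_0}\oplus q^2\mathcal P_{n'}$, define $h'$ by

$$h'=0\ \text{ on }\mathcal P_{2k_0},\qquad h'(q^2\Pi_x)=d_{c(x)}.$$

This is a real linear map of $d$ with moderate norm. Put

$$h=Th^0+h',$$

where $T=2^{n^{c_1}}$ and $c_1$ is a sufficiently large absolute constant. The moderate bounds below do not depend on $T$.

We also use the following correspondence. If $v(G)=\sum_jv_jG(\zeta_j)$ is a real functional, with distinct $\zeta_j$ which are not zeros of $\Pi$, then

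$$v(\Pi_x)=r(x),\qquad r(z)=\sum_j\frac{v_j\Pi(\zeta_j)}{\zeta_j-z}.\tag{14}$$

Every real strictly proper $r$ with simple poles away from the zeros of $\Pi$ arises in this way.

**Proof of (a).** Let $Q$ be the monic denominator of $r$ in the variable $z$. Since

$$|z|^2=1-2\delta'\operatorname{Im}w+\delta'^2|w|^2,$$

its roots lie in the unit disc, at distance at least $1/n$ from the circle.

Let $y$ attain the minimum defining $\nu(e(r))$, and let $g=h'-y$. Then $g$ is moderate, and $g(q^2\Pi_x)=r(x)$. By (14), $g$ vanishes on $q^2Q\mathcal P_{n'-2\mu}$. It is therefore the initial segment of a strictly proper function $p/(q^2Q)$, with $p$ moderate.

Divide $p=p_1q-p_0$, with $\deg p_0<k_0$, and set

$$\hat q=qQ+\frac{p_0}T,\qquad\hat H=\frac{TQ+p_1}{\hat q}=\frac Tq+\frac p{q\hat q}.$$

This is a model of order at most $m$. On the unit circle, $1/|qQ|$ is moderate, so $\hat q$ is a Schur polynomial by Rouché's theorem.

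Also on the unit circle, $p/(q\hat q)-p/(q^2Q)$ is at most a moderate multiple of $1/T$. The same bound holds for its expansion coefficients. Thus $\|h-\hat h-y\|\le2^{-n}$, as required.

**Proof of (b).** Take a denominator $\hat q$ of the model, of degree $m$, with coefficient vector of norm 1. Then $\hat h(\hat qF)=0$ for $F\in\mathcal P_{n-m}$. The sequence

$$g=\hat h-Th^0=h'-(h-\hat h)$$

is moderate. Divide $\hat q=qQ+Q_0$, with $\deg Q\le2\mu$ and $\deg Q_0<k_0$.

Since $h^0$ vanishes on multiples of $q$,

$$T\,h^0(Q_0F)=-g(\hat qF)\qquad(F\in\mathcal P_{k_0}).$$

The matrix of the form $h^0(Q_0F)$ is anti-triangular. Its anti-diagonal entries are the reciprocal of the leading coefficient of $q$, so its inverse is moderate. Hence $T|Q_0|$ is moderate, and so are $|Q|$ and $1/|Q|$.

Next take $F=qF'$, with $F'\in\mathcal P_{n'-2\mu}$. This gives

$$g(q^2QF')=-g(Q_0qF'),$$

which is at most $|F'|/T$ times a moderate factor. The bound survives a real perturbation of $Q$ of size at most $1/T$. We may therefore assume that $Q$ has exactly $2\mu$ simple roots, none of them a zero of $\Pi$.

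Multiplicativity of the Mahler measure gives $|QF'|\ge2^{-n}|Q||F'|$. Consequently, the functional $G\mapsto g(q^2G)$ on $\mathcal P_{n'}$ is within a moderate multiple of $1/T$ of a real functional $v$ which vanishes on $Q\mathcal P_{n'-2\mu}$.

Such a $v$ is a combination of evaluations at the roots of $Q$. The corresponding function $r$ in (14) belongs to $\mathcal R$, and

$$\hat e_x=\omega_x\big(d_{c(x)}-g(q^2\Pi_x)\big)$$

differs from $\omega_x(d_{c(x)}-r(x))$ by at most $2^{-n}$. ∎
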